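\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bo}{{\boldsymbol 0}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{Recovering almost all $m$-sparse integer signals from $m$ measurements}
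\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real signal with $m$ nonzero entries cannot in general be identified from $m$ linear measurements, and robust recovery of all $m$-sparse integer signals takes $2m$. We ask what proportion of the $m$-sparse integer signals can be robustly recovered from exactly $m$ measurements. The question is suggested by a reconstruction algorithm of Fukshansky, Needell and Sudakov. We show that almost all of them can be recovered until the ambient dimension reaches a threshold, and almost none beyond it. For real matrices with entries bounded by $k$ and noise of norm below $\alpha/2$, the threshold has order $km^2/\alpha$. For integer matrices and small noise it is $km^{3/2}$, up to logarithmic factors. In particular, a matrix with entries $0,\pm1$ can have $m^{3/2-o(1)}$ columns and tolerate noise of norm $m^{1/2-o(1)}$, although only $O(m)$ columns are possible if all maximal minors must be nonzero. The construction combines Paley matrices for many different primes with sparse random vectors. The upper bounds come from a Minkowski-type inequality for a union of lattices.
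\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Compressed sensing studies the reconstruction of a signal $\bx\in\RR^d$ from $m<d$ noisy linear measurements
\[
\bb=A\bx+\be\in\RR^m,
\]
when $\bx$ is known to be \emph{$s$-sparse}, meaning that the number $\|\bx\|_0$ of its nonzero entries is at most $s$. The standard theory \cite{FR} achieves robust reconstruction with $m$ of order $s\log(d/s)$. Fewer measurements suffice when the entries of the signal are integers. Dai and Milenkovic \cite{DM} showed this for entries of bounded size. Fukshansky, Needell and Sudakov \cite{FNS} treated entries of arbitrary size by means of integer matrices with no vanishing $m\times m$ minor. They proved that such a matrix with entries in $[-k,k]$ can have $\Omega(\sqrt k\,m)$ columns, and that it has at most $O(k^2m)$. The upper bound was lowered by Konyagin \cite{Kon}, and then by Konyagin and Sudakov \cite{KS} to $O(k\sqrt{\log k}\,m)$ for large $k$ and $m\ge\log k$. The latter paper also gives explicit matrices, for which Ryutin \cite{Ryu} found an efficient decoder. Random constructions were taken further by Karingula and Lovett \cite{KL}, and by Ferber, Sah, Sawhney and Zhu \cite{FSSZ}, who showed that every $(1-\delta)m$ columns of a random sign matrix are independent until $d$ reaches $m^{1+1/(2-2\delta)+o(1)}$.

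These results concern the recovery of \emph{every} signal, and for unbounded entries this confines them to $s\le m/2$. Indeed, by Dirichlet's theorem, any $m+1$ columns of $A$ have nontrivial integer combinations of arbitrarily small norm. If $2s>m$, the coefficient vector of such a combination is a difference of two $s$-sparse signals (compare \cite{LPST}).

Nevertheless, Section~5 of \cite{FNS} proposes an algorithm for $s=m$: solve the Closest Vector Problem in each lattice spanned by $m$ columns of $A$, and keep the answer that lies near $\bb$. As we have just seen, this cannot return the true signal every time. For real signals it would be hopeless, since any $m$ independent columns account for any $\bb$. Lattices are discrete, however, so one may hope that the wrong ones usually miss $\bb$. We therefore ask (i) whether $m$ measurements can robustly determine \emph{almost every} $m$-sparse integer signal, and (ii) how large $d$ can then be if the entries of $A$ are bounded. To our knowledge, neither question has been considered before. We answer the first affirmatively. We answer the second up to a constant factor for real matrices, and up to logarithmic factors for integer matrices.
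\bigskip

\section{Problem formulation and main results}
\label{results}

As in \cite{FNS}, $\|\cdot\|$ is the Euclidean norm, $|A|$ is the largest absolute value of an entry of a matrix or vector $A$, and $\ZZ^d_s$ is the set of $s$-sparse vectors in $\ZZ^d$. For $I\subseteq[d]=\{1,\dots,d\}$, let $A_I$ be the submatrix with columns indexed by $I$, and let $\ZZ^I$ be the set of integer vectors supported in $I$. Logarithms are natural, and all implied constants are absolute.

Let $A$ be an $m\times d$ real matrix and let $\alpha>0$. We call $\bx\in\ZZ^d_m$ \emph{$\alpha$-isolated} if
\[
\|A\bx-A\bx'\|\ge\alpha\quad\text{for all }\bx'\in\ZZ^d_m\setminus\{\bx\}.
\]
No bound is placed on the entries of the competitor $\bx'$. If $\bx$ is $\alpha$-isolated and $\|\be\|<\alpha/2$, then $\bx$ is the only $m$-sparse integer vector whose image is within $\alpha/2$ of $\bb$. The algorithm above, run over the nonsingular submatrices $A_I$, then finds it. If $\bx$ is not $\alpha$-isolated, some noise of norm below $\alpha/2$ makes two signals fit equally well.

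For $|I|=m$, put
\[
\rho_I(A,\alpha)=\lim_{T\to\infty}\frac{\#\{\bx\in\ZZ^I:\ |\bx|\le T,\ \bx\text{ is $\alpha$-isolated}\}}{(2T+1)^m},
\qquad
\rho(A,\alpha)=\binom dm^{-1}\sum_{|I|=m}\rho_I(A,\alpha).
\]
The limit exists by Lemma~\ref{density} below. Thus $\rho(A,\alpha)$ is the proportion of $m$-sparse integer signals that can be robustly recovered. Nonvanishing of the maximal minors does not make it positive.

\begin{example}
All maximal minors of the matrix
\[
A=\begin{pmatrix}1&1&1&1&1&1\\1&1&0&0&-1&-1\\1&0&1&-1&0&-1\end{pmatrix}
\]
from \cite[Example~1]{FNS} are nonzero. Its first three columns form a basis of $\ZZ^3$, and so do its last three. Hence no nonzero $\bx\in\ZZ^6_3$ is determined by $A\bx$, and $\rho(A,\alpha)=0$ for every $\alpha>0$.
\end{example}

\begin{prob}\label{P1}
Given $m$, $k$ and $\alpha$, find the largest $d$ for which some $m\times d$ integer (or real) matrix $A$ with $|A|\le k$ has $\rho(A,\alpha)$ close to $1$.
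\end{prob}

Our main result is the following construction.

\begin{thm}\label{main}
Let $m$ be sufficiently large, and let $k$ be an integer with $1\le k\le\exp(m^{1/20})$. There is an $m\times d$ integer matrix $A$ with $|A|\le k$ and $\rho(A,\alpha)\ge1-O(1/\sqrt{\log m})$, where
\[
d=\Omega\left(\frac{k\,m^{3/2}}{\log^3(km)}\right)\qquad\text{and}\qquad
\alpha=\Omega\left(\frac{\sqrt m}{\log^3(km)}\right).
\]
\end{thm}

For $k=1$ this gives $m^{3/2-o(1)}$ columns, against the $O(m)$ available when no maximal minor vanishes. The exponent $3/2$ is also the limit of the one in \cite{FSSZ} as the recoverable sparsity approaches $m/2$. Thus giving up a vanishing proportion of the signals doubles the sparsity at no cost in the exponent. The next theorem shows that little more is possible.

\begin{thm}\label{upper}
Let $A$ be an $m\times d$ real matrix with $m\le d$, let $\alpha>0$, and suppose that $\rho=\rho(A,\alpha)>0$. Then
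\begin{equation}\label{mink}
\alpha\le\sqrt m\,\left(\rho\binom dm\right)^{-3/(2m)}\det(AA^\top)^{1/(2m)}.
\end{equation}
If $|A|\le k$, then
\begin{equation}\label{real-bnd}
\rho\le\left(\frac{km^2}{\alpha d}\right)^{2m/3},
\end{equation}
and if in addition $A$ has integer entries, then however small $\alpha$ is,
\begin{equation}\label{int-bnd}
\rho\le\left(\frac{km^{3/2}}{d}\right)^{2m/3}.
\end{equation}
\end{thm}

Up to logarithmic factors, then, the value of $d$ in Theorem~\ref{main} is optimal among integer matrices, even without noise, and the product $\alpha d$ is optimal among all real matrices. Inequality \eqref{mink} is a counterpart of the sparse Minkowski bound \cite[Theorem~2.4]{FNS}, which equals $\sqrt m\,\det(AA^\top)^{1/(2m)}$ when the Moore--Penrose right inverse is used. For real matrices we can match \eqref{real-bnd} with no logarithmic loss.

\begin{thm}\label{real}
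There is an absolute constant $c>0$ with the following property. If $k,\alpha>0$ satisfy $2^{-m}\le\alpha/(k\sqrt m)\le c$, and if $m\le d\le ckm^2/\alpha$, then some $m\times d$ real matrix $A$ with $|A|\le k$ has $\rho(A,\alpha)\ge1-2^{-m}$.
\end{thm}

With larger entries, recovery can be made explicit and efficient.

\begin{prop}\label{explicit}
For all $d\ge m$ there is an explicit $m\times d$ integer matrix $A$ with $|A|=O(d^4)$ such that a proportion at least $1-m/d-O(1/m)$ of the signals $\bx\in\ZZ^d_m$ are $1$-isolated and can be computed in polynomial time from $A\bx+\be$ whenever $\|\be\|<1/2$.
\end{prop}

\begin{rem}
Sparsity $m$ is the critical case. With $\ZZ^d_{m+1}$ in place of $\ZZ^d_m$, no signal is isolated, by Dirichlet's theorem. With $\ZZ^d_{m-1}$, exponentially many columns are possible. To see this, take a random sign matrix with $d\le1.99^m$. An $m\times m$ random sign matrix is singular with probability $(1/2+o(1))^m$ \cite{Tik}, so almost every set of $m-1$ columns spans a hyperplane containing no other column. Almost every signal with such a support is $1$-isolated in $\ZZ^d_{m-1}$.
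\end{rem}

The difficulty in Theorem~\ref{main} is that a single minor $\det A_J=\pm1$ ruins every signal not supported in $J$. For $k=1$ there are $m^{(1/2+o(1))m}$ minors, so a union bound for random sign matrices would call for an estimate as strong as the one proposed by Vu \cite[Conjecture~6.8]{Vu}. We need no estimate of this kind, because we build congruences into the matrix and use them to separate the lattices. Section~\ref{block} sets up these congruences, and Section~\ref{construction} proves Theorem~\ref{main}. Proposition~\ref{explicit} is proved in Section~\ref{recon}, and Theorems~\ref{upper} and~\ref{real} in Section~\ref{geometry}.
\bigskip

\section{An arithmetic building block}
\label{block}

Let $q_1,\dots,q_t$ be pairwise coprime integers with product $Q$. The system
\[
z_0+q_iz_i=0\qquad(1\le i\le t)
\]
has more unknowns than equations, yet every integer solution has $Q\mid z_0$ and $(Q/q_i)\mid z_i$. So $t$ measurements determine $t+1$ unknowns modulo numbers far larger than the coefficients. In this section we replace the scalars $q_i$ by matrices with small entries and large determinants.

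Throughout Sections~\ref{block} and~\ref{construction}, $m$ and $k$ are as in Theorem~\ref{main}, and
\[
t=\lceil\log(km)\rceil,\qquad \ell=20t^3,\qquad X=\frac m{2t\ell},\qquad \alpha=\frac{\sqrt X}{2t}.
\]
Then $km\le e^t$, $t=O(m^{1/20})$, $t=O(X^{1/16})$ and $\alpha=\Omega(\sqrt m/t^3)$. Fix a prime $p_0\in[\sqrt t,2\sqrt t]$ and distinct primes
\[
p_1,\dots,p_t\in\left[(1-2t^{-2})X,\ (1-t^{-2})X\right].
\]
The latter exist because the interval has length $\Omega(X^{7/8})$, while $[x,x+x^{2/3}]$ contains $(1+o(1))x^{2/3}/\log x$ primes by Ingham's theorem \cite{Ing}. Put
\[
w_0=\lfloor(1-1/t)X\rfloor,\qquad w_i=2(p_i+1)\quad(1\le i\le t).
\]

\begin{lem}\label{Hlem}
There are pairwise coprime squarefree integers $q_1,\dots,q_t$, not divisible by $p_0$, with
\begin{equation}\label{qsize}
\frac X2\max\left\{1,\frac{k^2}{t^2}\right\}\le q_i\le e^{2t},
\end{equation}
and nonsingular $w_i\times w_i$ integer matrices $H_i$ with $|H_i|\le k$, such that for $1\le i\le t$:
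\begin{enumerate}
\item $q_iH_i^{-1}$ has integer entries;
\item $H_i$ has rank $p_i+1$ modulo each prime divisor of $q_i$;
\item $\|H_i\bz\|\ge\sqrt{p_i}$ for every nonzero integer vector $\bz$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $C_i$ be Paley's conference matrix of order $p_i+1$ \cite{Pal}. It has entries $0,\pm1$ and satisfies $C_i^\top C_i=p_i\,\mathrm{Id}$. Its cokernel has order $p_i^{(p_i+1)/2}$ and is annihilated by $p_i$. Hence $C_i$ has rank $(p_i+1)/2$ modulo $p_i$, and it is invertible modulo every other prime.

If $k<t$, let $p_i'=1$ and let $G_i$ be the $2\times2$ identity matrix. If $k\ge t$, the interval $[k^2/2,k^2]$ contains at least $2t$ primes. In that case choose distinct primes $p_1',\dots,p_t'$ in it, different from $p_1,\dots,p_t$. Write $p_i'=a_ik+b_i$ with $0\le a_i,b_i\le k$, and let
\[
G_i=\begin{pmatrix}a_i&b_i\\-1&k\end{pmatrix}.
\]
This matrix has determinant $p_i'$ and rank $1$ modulo $p_i'$.

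In both cases put $q_i=p_ip_i'$ and $H_i=C_i\otimes G_i$. Then \eqref{qsize} holds, all prime factors of $q_i$ exceed $p_0$, and $|H_i|\le k$. Property (i) follows from $q_iH_i^{-1}=C_i^\top\otimes p_i'G_i^{-1}$. Property (ii) holds because rank is multiplicative under tensor products. Finally, $\|H_i\bz\|=\sqrt{p_i}\,\|(\mathrm{Id}\otimes G_i)\bz\|$, which gives (iii).
\end{proof}

\begin{lem}\label{Elem}
For each $1\le i\le t$ there is a $w_i\times w_0$ matrix $E_i$ with entries $0,1$ such that:
\begin{enumerate}
\item the columns of $E_i$ are linearly independent modulo $p_0$;
\item if $\by,\bz$ are integer vectors with $\|E_i\by+H_i\bz\|<\alpha$, then $\by\equiv\bo\pmod{q_i}$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $E_i$ uniformly at random. We use Odlyzko's observation \cite{Odl} that, over any field, a subspace of codimension $r$ contains at most a fraction $2^{-r}$ of all $0/1$ vectors. Let $p$ be a prime and let $W\subseteq\FF_p^{w_i}$ have codimension at least $p_i$. Revealing the columns of $E_i$ one at a time, we see that they are dependent in $\FF_p^{w_i}/W$ with probability at most $2^{w_0-p_i}\le2^{-X/(2t)}$.

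Apply this with $p=p_0$ and $W=\{\bo\}$. Apply it also for each prime $p\mid q_i$ and each $\bv\in\ZZ^{w_i}$ with $\|\bv\|<\alpha$, taking $W$ to be spanned by $\bv$ and the columns of $H_i$. This $W$ has codimension at least $p_i$ by Lemma~\ref{Hlem}(ii). Each such $\bv$ is a sum of at most $\alpha^2$ signed standard basis vectors, so there are at most $(2w_i+1)^{\alpha^2}\le m^{\alpha^2}\le e^{X/(4t)}$ of them. Since
\[
(2e^{X/(4t)}+1)\,2^{-X/(2t)}<1,
\]
some $E_i$ has independent columns in all of these quotients. It satisfies (i). For (ii), take $\bv=E_i\by+H_i\bz$. Then $E_i\by\in W$, so $\by\equiv\bo$ modulo each prime $p\mid q_i$.
\end{proof}

Write $m$ as a sum of $\ell$ integers $h$, each equal to $\lfloor2tX\rfloor$ or $\lceil2tX\rceil$. For each of them, $g=h-(w_1+\dots+w_t)$ satisfies
\[
0\le 2X/t-2t-1\le g\le4X/t+1\le w_0.
\]
Let $E_0$ consist of the first $g$ rows of the $w_0\times w_0$ identity matrix, and form the matrix with $h$ rows
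\begin{equation}\label{Fdef}
F=\begin{pmatrix}
E_1&H_1&&\\
\vdots&&\ddots&\\
E_t&&&H_t\\
E_0&0&\cdots&0
\end{pmatrix}.
\end{equation}
We call its block columns the \emph{classes} $0,1,\dots,t$. Let $\Phi$ be the block-diagonal sum of these $\ell$ matrices, and let $\Phi_i$ be the submatrix formed by all columns of class $i$. Thus $\Phi_i$ has $m$ rows and $N_i=\ell w_i$ columns. These columns fall into $\ell$ \emph{segments} of length $w_i$, and different segments are supported on disjoint sets of rows. With $N=N_0+\dots+N_t$, our choice of parameters gives
\begin{equation}\label{Nsize}
N_i=\Theta(m/t),\qquad \frac Nm=1+\frac1{2t}+O(t^{-2}).
\end{equation}
Finally, let $Q_0=q_1\cdots q_t$, and let $Q_i=Q_0/q_i$ for $1\le i\le t$.

\begin{prop}\label{Phi}
The matrix $\Phi$ has the following properties.
\begin{enumerate}
\item If $\bz_i\in\ZZ^{N_i}$ and $\|\sum_{i=0}^t\Phi_i\bz_i\|<\alpha$, then $\sum_{i=0}^t\Phi_i\bz_i=\bo$, and $\bz_i\equiv\bo\pmod{Q_i}$ for all $0\le i\le t$.
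\item Modulo $p_0$, the matrix $\Phi$ has rank $m$, and the columns that remain after deleting any one class are linearly independent.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to prove the corresponding statements for a single block \eqref{Fdef}, so let $\bz_i\in\ZZ^{w_i}$.

For (i), Lemma~\ref{Elem}(ii) shows that every $q_i$ divides $\bz_0$. Hence $\bz_0=Q_0\by$ with $\by$ integral. The vector $E_0\bz_0$ is divisible by $Q_0>\alpha$ and has norm below $\alpha$, so it vanishes. For $1\le i\le t$ we have
\[
E_i\bz_0+H_i\bz_i=H_i\left(\bz_i+Q_i\,(q_iH_i^{-1})E_i\by\right).
\]
The vector in parentheses is integral, and $\alpha<\sqrt{p_i}$, so it is zero by Lemma~\ref{Hlem}(iii). This proves both assertions.

For (ii), each $H_i$ is invertible modulo $p_0$ by Lemma~\ref{Hlem}(i), and $E_0$ has rank $g$. Hence $F$ has rank $h$. Suppose that $(\bz_0,\dots,\bz_t)$ lies in the kernel of $F$ modulo $p_0$ and that one component $\bz_i$ is zero. Then $\bz_0\equiv\bo$, using Lemma~\ref{Elem}(i) if $i\ge1$. Invertibility of $H_1,\dots,H_t$ now forces all components to vanish.
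\end{proof}
\bigskip

\section{Integer matrix construction}
\label{construction}

Here we prove Theorem~\ref{main}. Let $d=\lfloor ckm^{3/2}/t^3\rfloor$, where the small absolute constant $c>0$ will be chosen in Lemma~\ref{ambiguous}. Note that $d\le e^{2t}$ and $d/m\to\infty$.

A \emph{random vector of class $i$} is a vector $\bu\in\{0,1\}^{N_i}$ chosen as follows. Independently in each of the $\ell$ segments, pick a uniformly random position and put a fair random bit there. All other entries are zero. Such vectors resemble the columns of Gallager's parity-check matrices \cite{Gal}. Independently for each $j\in[d]$, choose a class $i$ with probability $N_i/N$, choose a random vector $\bu_j$ of that class, and let the $j$-th column of $A$ be $\Phi_i\bu_j$. Since different segments use different rows, $|A|\le k$.

The columns of $A$ are independent and identically distributed, so $\EE\rho(A,\alpha)=\EE\rho_I(A,\alpha)$ with $I=[m]$. We fix this $I$. Let $D_i\subseteq[d]$ be the set of columns of class $i$, and put $I_i=I\cap D_i$ and $s_i=|I_i|$. By Chebyshev's inequality, with probability $1-O(t^6/m)$ all the numbers $s_i$ and $|D_i|$ are within a factor $1\pm t^{-2}$ of their means. In that case \eqref{Nsize} gives
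\begin{equation}\label{balanced}
N_i-s_i=\left(\frac1{2t}+O(t^{-2})\right)N_i,\qquad s_i<|D_i|\le\frac{2d}m\,s_i\qquad(0\le i\le t).
\end{equation}
In the four lemmas below we condition on a choice of classes satisfying \eqref{balanced}. By Proposition~\ref{Phi}(i), the measurements determine $\sum_{j\in I_i}x_j\bu_j$ modulo $Q_i$. This amounts to $N_i$ congruences in $s_i<N_i$ unknowns, and we will use the surplus to identify $I_i$.

\begin{lem}\label{subspace}
Let $p$ be a prime, let $W\subseteq\FF_p^{N_i}$ be a subspace of codimension $r$, and let $\bu$ be a random vector of class $i$. Then $\PP(\bu\in W)\le\exp(-\ell r/(2N_i))$.
\end{lem}

\begin{proof}
Choose a set $R$ of $r$ positions whose standard basis vectors are independent modulo $W$, and let $r_1,\dots,r_\ell$ be the sizes of its intersections with the segments. Condition on the $\ell$ chosen positions and on the bits placed outside $R$. If $\xi$ of the chosen positions lie in $R$, then at most one of the $2^\xi$ ways to fill them gives $\bu\in W$. Therefore
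\[
\PP(\bu\in W)\le\EE\,2^{-\xi}=\prod_{n=1}^\ell\left(1-\frac{r_n}{2w_i}\right)\le e^{-r/(2w_i)}.\qedhere
\]
\end{proof}

Put $\sigma_i=\lfloor(1-t^{-2})N_i\rfloor-s_i$. By \eqref{balanced},
\begin{equation}\label{sigma}
\sigma_i=\left(\frac1{2t}+O(t^{-2})\right)s_i.
\end{equation}

\begin{lem}\label{expansion}
With probability $1-O(1/m)$ the following holds. For every $i$, every prime $p\mid Q_i$ and every $S\subseteq D_i\setminus I_i$, the vectors $\bu_j$ with $j\in I_i\cup S$ have rank at least $s_i+\min\{|S|/2,\sigma_i\}$ modulo $p$.
\end{lem}

\begin{proof}
Fix $i$, $p$ and $S$. Reveal the vectors one at a time, first those of $I_i$ and then those of $S$. Call a step \emph{wasted} if the current span has dimension less than $s_i+\sigma_i$ and contains the new vector. Such a span has codimension at least $N_i/t^2$. By Lemma~\ref{subspace}, each step is therefore wasted with conditional probability at most $e^{-10t}$.

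The conclusion holds unless some step in $I_i$ is wasted, or $S$ is nonempty and at least half of its steps are wasted. For given $i$ and $p$, the probability that this happens for some $S$ is at most
\[
me^{-10t}+\sum_{r\ge1}d^r\,2^re^{-5tr}=O(e^{-3t}).
\]
There are at most $2t(t+1)$ pairs $(i,p)$, and $m\le e^t$.
\end{proof}

Call $\bx\in\ZZ^I$ \emph{ambiguous} if, for some $i$ and some $J\subseteq D_i$ with $|J|=s_i$ and $J\ne I_i$, the vector $\sum_{j\in I_i}x_j\bu_j$ is congruent modulo $Q_i$ to an integer combination of the $\bu_j$ with $j\in J$.

\begin{lem}\label{ambiguous}
If $c$ is small enough and the conclusion of Lemma~\ref{expansion} holds, then the ambiguous signals have density $O(1/m)$ in $\ZZ^I$.
\end{lem}

\begin{proof}
Ambiguity depends only on $\bx$ modulo $Q_0$, so we may take $\bx$ uniformly random modulo $Q_0$. Fix $i$ and $J$, and let $r=|J\setminus I_i|\ge1$. For a prime $p\mid Q_i$, let $V$ and $V'$ be the spans over $\FF_p$ of the vectors indexed by $I_i$ and by $J$, respectively. The vector $\sum_{j\in I_i}x_j\bu_j$ is uniform in $V$. Since $\dim V'\le s_i$, it lies in $V'$ with probability
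\[
p^{\dim V'-\dim(V+V')}\le p^{-\min\{r/2,\sigma_i\}}.
\]
These events are independent for different $p$, and $Q_i$ is squarefree. At most $(md)^r$ sets $J$ have a given value of $r$. Hence class $i$ contributes at most
\begin{equation}\label{twoterms}
\sum_{r\ge1}(md)^rQ_i^{-r/2}+\binom{|D_i|}{s_i}Q_i^{-\sigma_i}.
\end{equation}

Let $q=\min\{q_1,\dots,q_t\}$, so that $Q_i\ge q^{t-1}$. Since $q\ge X/2\to\infty$, we have $Q_i\ge e^{20t}$. As $md\le e^{3t}$, the sum over $r$ in \eqref{twoterms} is $O(e^{-7t})$. For the other term, \eqref{sigma} and the bound $q\le e^{2t}$ give
\[
Q_i^{\sigma_i/s_i}\ge q^{1/2-O(1/t)}=\Omega(\sqrt q)=\Omega(k\sqrt m/t^3),
\]
where the last step uses \eqref{qsize}. On the other hand, \eqref{balanced} gives
\[
\binom{|D_i|}{s_i}^{1/s_i}\le\frac{2ed}m\le\frac{2ec\,k\sqrt m}{t^3}.
\]
For a small enough absolute constant $c$, the second term of \eqref{twoterms} is thus at most $2^{-s_i}$. Summing over $i$ proves the lemma.
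\end{proof}

It remains to show that the values of the signal are determined once its support is known. We count kernel vectors modulo a prime, a method used for other sparse matrices by Huang \cite{Hua}, among others.

\begin{lem}\label{nonsingular}
$\PP(\det A_I=0)=O(1/\sqrt t)$.
\end{lem}

\begin{proof}
We work over $\FF_{p_0}$. Let $Y$ be the number of $\by\in\FF_{p_0}^m$ with $\by^\top A_I=\bo$. If $\det A_I=0$, then $Y\ge p_0\ge\sqrt t$, so it suffices to prove that $\EE Y=O(1)$. For $\bv\in\FF_{p_0}^{N_i}$ put $f_i(\bv)=\PP(\bv\cdot\bu=0)^{s_i}$, where $\bu$ is a random vector of class $i$. Then
\begin{equation}\label{EY}
\EE Y=\sum_{\by}\prod_{i=0}^tf_i(\Phi_i^\top\by).
\end{equation}

Let $\omega\ne1$ be a $p_0$-th root of unity. The expectation $\EE\,\omega^{\bv\cdot\bu}$ is a product over the segments, and each factor is the average of $(1+\omega^{v_n})/2$ over the positions $n$ of the segment. When $v_n\ne0$, this number has modulus at most $\cos(\pi/p_0)\le1-p_0^{-2}$. Hence $|\EE\,\omega^{\bv\cdot\bu}|\le\exp(-\|\bv\|_0/(w_ip_0^2))$. Since $\ell/p_0^2\ge5t^2$, Fourier inversion gives
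\begin{equation}\label{fourier}
\PP(\bv\cdot\bu=0)\le\frac1{p_0}+\left(1-\frac1{p_0}\right)e^{-\tau},\qquad\text{where }\tau=\frac{5t^2\|\bv\|_0}{N_i}.
\end{equation}

Call $\bv$ \emph{heavy} if $\|\bv\|_0\ge N_i/t$, and \emph{light} otherwise. For heavy $\bv$, \eqref{fourier} gives
\begin{equation}\label{heavy}
f_i(\bv)\le p_0^{-s_i}(1+p_0e^{-5t})^{s_i},\qquad\text{and we note that }(1+p_0e^{-5t})^m\le2.
\end{equation}
For any $\bv$, the right side of \eqref{fourier} is at most $(1+e^{-\tau})/2\le\exp(-\min\{\tau,1\}/4)$. As $s_i\ge4N_i/5$, it follows that $f_i(\bv)\le e^{-t^2\|\bv\|_0}+e^{-N_i/5}$. There are at most $(etp_0)^{N_i/t}$ light vectors, and at most $(mp_0)^r$ vectors with $r$ nonzero entries. Therefore
\begin{equation}\label{light}
\sum_{\bv\text{ light}}f_i(\bv)\le1+\sum_{r\ge1}(mp_0e^{-t^2})^r+(etp_0)^{N_i/t}e^{-N_i/5}\le1+\frac1t.
\end{equation}

Now split the sum \eqref{EY} according to the set $Z$ of classes $i$ for which $\Phi_i^\top\by$ is light. Let $\Phi_Z$ consist of the columns in these classes. At most $p_0^{m-\rk\Phi_Z}$ vectors $\by$ have prescribed values of $\Phi_i^\top\by$ for all $i\in Z$. By \eqref{heavy}, \eqref{light} and the identity $\sum_is_i=m$, the contribution of $Z$ is at most
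\[
2\left(1+\frac1t\right)^{t+1}p_0^{\,\sum_{i\in Z}s_i-\rk\Phi_Z}.
\]
By Proposition~\ref{Phi}(ii), the exponent of $p_0$ is zero when $Z$ is empty or contains all classes. For every other $Z$ it equals $-\sum_{i\in Z}(N_i-s_i)$, which is less than $-(t+1)$ because $N_i-s_i=\Omega(m/t^2)$. There are $2^{t+1}$ sets $Z$, so $\EE Y=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
With probability $1-O(1/\sqrt t)$, the estimates \eqref{balanced} hold, the conclusion of Lemma~\ref{expansion} holds, and $\det A_I\ne0$. We claim that every $\bx\in\ZZ^I$ that is not ambiguous is then $\alpha$-isolated.

Suppose that $\bx'\in\ZZ^d_m$ and $\|A\bx-A\bx'\|<\alpha$. Apply Proposition~\ref{Phi}(i) to the vectors $\bz_i=\sum_{j\in D_i}(x_j-x_j')\bu_j$. We obtain $A\bx=A\bx'$ and
\[
\sum_{j\in I_i}x_j\bu_j\equiv\sum_{j\in D_i}x_j'\bu_j\pmod{Q_i}\qquad(0\le i\le t).
\]
Let $J$ be an $m$-element set containing the support of $\bx'$, and put $J_i=J\cap D_i$. If $J\ne I$, then some $i$ has $|J_i|\le s_i$ and $J_i\ne I_i$, because $\sum_i|J_i|=\sum_is_i$. Since $|D_i|>s_i$, we can enlarge $J_i$ to an $s_i$-element subset of $D_i$ other than $I_i$. This makes $\bx$ ambiguous, a contradiction. Hence $J=I$, and $\det A_I\ne0$ gives $\bx'=\bx$.

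By the claim and Lemma~\ref{ambiguous}, $\EE\rho(A,\alpha)\ge1-O(1/\sqrt t)$. Some matrix $A$ does at least as well as the average, and $t\ge\log m$.
\end{proof}

\begin{rem}
If $k=1$ or $k\ge t$, then $q_i\ge k^2X/4$, and the same proof gives $d=\Omega(km^{3/2}/\log^2(km))$. Also, the signals need not be very large. Ambiguity depends only on residues modulo $Q_0\le e^{2t^2}$, so the proportion in Theorem~\ref{main} is already reached among signals with $|\bx|\le T$ once $T\ge m^2e^{2t^2}$.
\end{rem}
\bigskip

\section{An explicit matrix and its reconstruction algorithm}
\label{recon}

We now prove Proposition~\ref{explicit}; the notation of the last two sections is no longer in force. We combine several of the Vandermonde matrices modulo a prime used in \cite{KS}. Like Ryutin \cite{Ryu}, we decode them by the Berlekamp--Massey algorithm \cite{Mas}.

Let $p_0,p_1,p_2,p_3$ be the four smallest primes greater than $d$. Split $[d]$ into classes $D_1,D_2,D_3$ according to residues modulo $3$. For $j\in D_i$, let the $j$-th column of $A$ be $p_1p_2p_3/p_i$ times the vector of least nonnegative residues of
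\[
(1,j,j^2,\dots,j^{m-1})^\top\pmod{p_0p_i}.
\]
Then $|A|<p_0p_1p_2p_3=O(d^4)$. Modulo $p_0$, this is a Vandermonde matrix with its columns multiplied by units, so no maximal minor vanishes. Modulo $p_i$ with $i\ge1$, the columns in $D_i$ have the same form and all other columns are zero.

Call $\bx$ \emph{regular} if its support $I$ has exactly $m$ elements, each set $I_i=I\cap D_i$ has at most $m/2$ elements, and $p_i\nmid x_j$ for all $j\in I_i$. By Chebyshev's inequality, the second condition fails for a proportion $O(1/m)$ of the supports. Hence the regular signals have proportion at least $1-m/d-O(1/m)$. They are recovered in polynomial time as follows.
\medskip

\noindent{\bf Reconstruction Algorithm.}
\begin{enumerate}
\item \emph{Rounding:} Round the entries of $\bb$ to the nearest integers, which gives $A\bx$.
\item \emph{Reduction:} For $i=1,2,3$, reduce $A\bx$ modulo $p_i$ and divide by $p_1p_2p_3/p_i$. This gives the sums $\sum_{j\in I_i}x_jj^n$ in $\FF_{p_i}$ for $0\le n<m$.
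\item \emph{Support:} Find the shortest linear recurrence for each of the three sequences. Since $m\ge2|I_i|$, its characteristic polynomial is $\prod_{j\in I_i}(T-j)$. Read off $I_i$ by testing every $j\in D_i$.
\item \emph{Values:} Apply $A_I^{-1}$ to $A\bx$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{explicit}]
It remains to check that a regular $\bx$ is $1$-isolated. As $A$ is integral, it suffices to consider $\bx'\in\ZZ^d_m$ with $A\bx'=A\bx$. Let $J_i$ be the part of the support of $\bx'$ in $D_i$. Modulo $p_i$, the restriction of $\bx-\bx'$ to $D_i$ is either zero or has more than $m$ nonzero entries. In the first case $J_i\supseteq I_i$, and in the second $|J_i|>m-|I_i|\ge|I_i|$. Since $\sum_i|J_i|\le m=\sum_i|I_i|$, we must have $J_i=I_i$ for all $i$. Then $\bx'=\bx$, because $A_I$ is nonsingular.
\end{proof}
\bigskip

\section{Geometry of numbers for isolated signals}
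\label{geometry}

In this section $A$ is a real matrix, $I$ and $J$ range over the $m$-element subsets of $[d]$, and $\Lambda_J=A\ZZ^J$. We first check that the density of isolated signals exists and does not depend on the shape of the region used to measure it.

\begin{lem}\label{density}
Let $K\subset\RR^I$ be a convex body with $\bo$ in its interior. As $T\to\infty$, the proportion of $\alpha$-isolated signals in $\ZZ^I\cap TK$ tends to a limit $\rho_I$ that does not depend on $K$. If $\det A_I=0$, then $\rho_I=0$.
\end{lem}

\begin{proof}
If some nonzero $\bz\in\ZZ^I$ has $\|A\bz\|<\alpha$, then no signal in $\ZZ^I$ is isolated. By Minkowski's Convex Body Theorem, this covers the case $\det A_I=0$. Otherwise, a signal with support exactly $I$ is isolated if and only if
\begin{equation}\label{far}
\dist(A\bx,\Lambda_J)\ge\alpha
\end{equation}
for all $J\ne I$. Signals with smaller support have density zero. So do the signals violating \eqref{far} for a singular $A_J$, since they lie in a slab.

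Let $G$ be the closure of the image of $\ZZ^I$ in the torus $\prod_J\RR^m/\Lambda_J$, where $J\ne I$ runs over the sets with $\det A_J\ne0$. By Weyl's criterion, the image of $\ZZ^I\cap TK$ equidistributes in $G$. It therefore suffices to show that each condition \eqref{far} defines a subset of $G$ whose boundary has Haar measure zero. If the projection of $G$ to $\RR^m/\Lambda_J$ is finite, the boundary is empty. Otherwise the projection is a finite union of translates of a subtorus of positive dimension. The boundary is then a null set, because a line meets a sphere in at most two points.
\end{proof}

The next inequality is the classical packing argument of Blichfeldt, applied to all the lattices $\Lambda_I$ at once.

\begin{prop}\label{packing}
For every real matrix $A$ and every $\alpha>0$,
\[
\sum_{I:\ \det A_I\ne0}\frac{\rho_I(A,\alpha)}{|\det A_I|}\le\left(\frac{\sqrt m}\alpha\right)^m.
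\]
If $A$ has integer entries, the sum is also at most $1$.
\end{prop}

\begin{proof}
Let $B$ be the unit ball of $\RR^m$, and apply Lemma~\ref{density} with $K=A_I^{-1}B$. The number of isolated signals with support exactly $I$ and with $A\bx\in TB$ is $(\rho_I/|\det A_I|+o(1))\Vol(TB)$. Distinct isolated signals have images at distance at least $\alpha$, whatever their supports. Hence a half-open cube of side $\alpha/\sqrt m$ contains at most one of these images. If $A$ is integral, the same is true of a half-open cube of side $1$. Tile $\RR^m$ by such cubes and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\Sigma$ be the sum in Proposition~\ref{packing}. Summing over the nonsingular $A_I$, and using $\rho_I\le1$, H\"older's inequality and the Cauchy--Binet formula, we get
\[
\rho\binom dm\le\sum_I\rho_I^{2/3}\le\Sigma^{2/3}\left(\sum_I(\det A_I)^2\right)^{1/3}=\Sigma^{2/3}\det(AA^\top)^{1/3}.
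\]
The bound $\Sigma\le(\sqrt m/\alpha)^m$ now gives \eqref{mink}. If $|A|\le k$, then $\det(AA^\top)\le(k^2d)^m$ by Hadamard's inequality. Since $\binom dm\ge(d/m)^m$, we obtain
\[
\rho\le\Sigma^{2/3}\left(\frac{km^{3/2}}d\right)^{2m/3}.
\]
The two bounds on $\Sigma$ yield \eqref{real-bnd} and \eqref{int-bnd}.
\end{proof}

For Theorem~\ref{real} we use Ball's theorem \cite{Bal} that a section of codimension $r$ of the unit cube has volume at most $2^{r/2}$. It implies that the orthogonal projection of a uniform random point of $[-1,1]^m$ onto any nonzero subspace has density at most $1$. We also use that a ball of radius $\varepsilon\sqrt r$ in $\RR^r$ has volume between $\varepsilon^r$ and $(5\varepsilon)^r$.

\begin{proof}[Proof of Theorem~\ref{real}]
By scaling, assume that $k=1$. Put $\delta=\alpha/\sqrt m$, and let $V$ be the volume of a ball of radius $\alpha$ in $\RR^m$, so that $\delta^m\le V\le(5\delta)^m$. Choose the entries of $A$ independently and uniformly in $[-1,1]$. Below, $C$ denotes absolute constants.

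The number $|\det A_J|$ is the product of the distances from each column to the span of the preceding ones. When that span has codimension $r$, the distance is at most $\varepsilon\sqrt r$ with conditional probability at most $(5\varepsilon)^r$. Hence for $0<\theta<1$,
\[
\EE|\det A_J|^{-\theta}\le\prod_{r=1}^m\frac r{r-\theta}\left(\frac5{\sqrt r}\right)^\theta\le\frac{10^m}{1-\theta}\,(m!)^{-\theta/2}.
\]
Take $\theta=1-1/L$, where $L=\log(\sqrt m/\delta)\in[2,2m]$. Then $(\delta/\sqrt m)^\theta=e\delta/\sqrt m$, and so
\begin{equation}\label{negmoment}
\EE\min\left\{1,\frac V{|\det A_J|}\right\}\le V^\theta\,\EE|\det A_J|^{-\theta}\le\left(\frac{C\delta}{\sqrt m}\right)^m.
\end{equation}

Fix $I$. For $J\ne I$, a column indexed by $I\setminus J$ almost surely generates a dense subgroup of $\RR^m/\Lambda_J$. By equidistribution, the signals $\bx\in\ZZ^I$ violating \eqref{far} then have density at most $\min\{1,V/|\det A_J|\}$.

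We must also rule out a nonzero $\bz\in\ZZ^I$ with $\|A\bz\|<\alpha$. For fixed $\bz$, the coordinates of $A\bz$ are independent with densities at most $1/\|\bz\|$, so this event has probability at most $V/\|\bz\|^m$. Each range $2^n\le|\bz|<2^{n+1}$ thus contributes at most $4^mV$. With $T=(m/\delta)^m$ we have $\log T=O(m^2)$, so all $\bz$ with $|\bz|\le T$ contribute at most $(C\delta)^m$. If some $\bz$ with $|\bz|>T$ has $\|A\bz\|<\alpha$, then the least singular value of $A_I$ is below $\alpha/T$, and the others are at most $m$. This gives $|\det A_I|\le m^m/T\le V$, an event whose probability is bounded by \eqref{negmoment}.

Altogether, since $d\le cm^{3/2}/\delta$ and $\delta\le c$,
\[
1-\EE\rho(A,\alpha)\le(C\delta)^m+\left(\frac{ed}m\right)^m\left(\frac{C\delta}{\sqrt m}\right)^m\le2^{-m}
\]
when $c$ is small enough.
\end{proof}

\begin{rem}
Two questions remain. We have not removed the logarithmic gap between Theorem~\ref{main} and \eqref{int-bnd}. We also do not have a polynomial-time decoder for the matrices of Theorem~\ref{main}, whose entries are much smaller than those in Proposition~\ref{explicit}.
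\end{rem}
\bigskip

\end{document}
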